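# Maximally Simple Problems

Claude

*Autonomous unpublished manuscript*

## The Oriented Matroid behind a Many-Objective Pareto Set

**Abstract.** An $n$-variable problem can be simple only if it has at most $n+1$ objectives. We ask what the Pareto set looks like when there are more objectives and every $(n+1)$-objective subproblem is simple. Assuming only continuity, we prove that the orientations of the Pareto simplices form an oriented matroid. The Pareto set and front are $n$-balls, whose boundaries are glued from the solutions of subproblems in the pattern of the faces of this oriented matroid. For $n=2$, every acyclic uniform oriented matroid of rank 3 occurs, even with strongly convex polynomial objectives. The gluing pattern is always that of a convex polytope if and only if $n\le 3$.

**Keywords:** many-objective optimization, simple problem, oriented matroid, stratification

## 1 Introduction

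### 1.1 Motivation

Hamada [11] showed that the Pareto sets of the subproblems of a simple problem fit together like the faces of a simplex. For reasons of dimension, a simple problem with $n$ variables has $m\le n+1$ objectives.

The model example, minimizing the distances to $m$ points in general position, remains well behaved for $m>n+1$. Any $n+1$ of its objectives form a simple problem, and the resulting simplices overlap to fill a convex polytope. For other objectives the simplices are curved and need not be smooth. We ask how much of the geometry of a point configuration is forced by their simplicity alone.

### 1.2 Related Studies

*Simpliciality.* Strongly convex $C^1$ problems have a simplex as Pareto set under a rank condition that requires $m\le n+1$ [12, 13]. Without that condition, the Pareto set is a continuous image of a simplex [16], but need not be a manifold [12, Example 3.4].

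*Decomposition.* For convex and strictly quasiconvex problems, Helly's theorem reduces optimality to subproblems with at most $n+1$ objectives [6, 20]. The work closest to ours is that of Gebken, Peitz and Dellnitz [8]. They cover the boundary of the Pareto critical set of a smooth nondegenerate problem by the critical sets of smaller subproblems. These results do not determine the homeomorphism type of the Pareto set or the complex formed by the subproblems on its boundary.

*Order types and spheres.* Oriented matroids [4] axiomatize the orientations of the simplices in a point configuration. Ágoston et al. [1] oriented triples of pairwise intersecting convex sets. They obtained a different class, which omits some planar point configurations. Counting arguments show that most simplicial spheres do not bound polytopes [10, 14, 17].

### 1.3 Our Approach

The Tchebyshev scalarization places the Pareto set of each subproblem inside its simplex of weights. A solution that is optimal for two different minimal sets of objectives makes this copy separate the weights locally. Duality and winding numbers then turn the separation into relations between signs. Neither derivatives nor convexity are needed.

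### 1.4 Contribution

Suppose that all $(n+1)$-objective subproblems of a continuous problem are simple. We prove the following.

- Their orientations form an acyclic uniform oriented matroid (Theorem 3.8).
- The Pareto set and front are balls, glued as the faces of this oriented matroid prescribe (Theorem 3.10). The case $m=n+1$ is the main theorem of [11].
- For $n=2$, every such oriented matroid occurs (Theorem 4.3).
- For every $n\ge4$, strongly convex problems produce far more gluing patterns than convex polytopes do (Theorems 4.5 and 4.6).

### 1.5 Contents

Section 2 fixes notation and quotes standard tools. Section 3 proves the structure theorems, and Section 4 constructs problems with prescribed structure. Section 5 states what remains open.

## 2 Preliminaries

Let $X\subseteq\mathbb R^n$ with $n\geq1$, let $M=\{1,\dots,m\}$ with $m\ge n+1$, and let $f:X\to\mathbb R^M$ be continuous. For nonempty $I\subseteq M$, write $f_I=(f_i)_{i\in I}$. Let $P_I$ be the Pareto set for minimizing $f_I$ on $X$, and put $P_\emptyset=\emptyset$. Let $\Delta_I$ be the face of the standard simplex in $\mathbb R^M$ spanned by $I$. We write $I+a$ and $I-a$ for adding and deleting an index.

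The problem $f_S$ is *simple* [11] if, for every nonempty $I\subseteq S$, the set $P_I$ is homeomorphic to $\Delta_I$ and $f_I|_{P_I}$ is an embedding. The symbols $\operatorname{Int}$ and $\partial$ denote the interior and boundary of a manifold. A subset of $M$ is *small* if it has between $1$ and $n+1$ elements, and a *basis* if it has exactly $n+1$.

Besides invariance of domain and elementary degree theory, we use two topological facts.

**(T1)** (KKM lemma.) If open sets $U_i\subseteq\Delta_S$, $i\in S$, satisfy $\Delta_I\subseteq\bigcup_{i\in I}U_i$ for all nonempty $I\subseteq S$, then they have a common point.

**(T2)** (Duality [5, VIII.7].) If $A$ is closed in an open set $W\subseteq\mathbb R^d$, then $H_q(W,W\setminus A)\cong\check H_c^{d-q}(A)$. This compactly supported cohomology depends only on the space $A$, and vanishes if $A$ is a closed half-space.

Let $\chi$ be an alternating function from ordered bases to $\{\pm1\}$. It is a *uniform oriented matroid* of rank $n+1$ if there are no ordered $(n-1)$-set $R$ and distinct $a,b,c,d\notin R$ such that
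$$\chi(R,a,b)=\chi(R,b,c)=\chi(R,c,a),\qquad \chi(R,d,a)=\chi(R,d,b)=\chi(R,d,c).\tag{1}$$
This is Knuth's form [15] of the three-term Grassmann–Plücker axiom [4, §3.6].

An $(n+2)$-set $S=\{s_0<\dots<s_{n+1}\}$ has the *circuit* $C_S(s_l)=(-1)^l\chi(S-s_l)$. We call $\chi$ *acyclic* if no circuit is constant. An $n$-set $T$ is a *facet* if $\chi(T,a)$ is the same for all $a\notin T$. The nonempty subsets of facets are the *faces*, and they form the *boundary complex* $\Sigma$. For an acyclic uniform oriented matroid, the following facts are standard [4, §§4.3, 9.1].

**(O1)** A small set $F$ fails to be a face if and only if $F$ is a basis or $C_S$ is constant on $S\setminus F$ for some $(n+2)$-set $S\supset F$.

**(O2)** $\Sigma$ is a PL $(n-1)$-sphere.

We call a set $\mathcal T$ of bases a *triangulation* if each facet lies in exactly one member, and every other $n$-set $T$ satisfies $\sum_{a:\,T+a\in\mathcal T}\chi(T,a)=0$. Put $|\mathcal T|=\bigcup_{B\in\mathcal T}\Delta_B$.

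For a vertex $j$ of $\Sigma$, an example is
$$\mathcal T_j=\{T+j: T\text{ is a facet},\ j\notin T\}.$$
Only the $n$-sets $R+j$ need checking. By (O2), $R$ lies in no facet or in exactly two, $R+a$ and $R+b$. If $j\in\{a,b\}$, then $R+j$ is a facet lying in one member. Otherwise,
$$\chi(R,a,j)=\chi(R,a,b)=-\chi(R,b,a)=-\chi(R,b,j).$$
By Newman's theorem [18, Corollary 3.13], the facets omitting $j$ form a ball. Hence $|\mathcal T_j|$ is an $n$-ball with boundary $|\Sigma|$.

## 3 Maximally Simple Problem

### 3.1 Definition

**Definition 3.1.** The problem $f$ is *maximally simple* if $f_B$ is simple for every basis $B$.

We assume this throughout Section 3. For small $I$, optimality and the injectivity of $f_I$ on $P_I$ give
$$x\in P_I,\quad z\in X,\quad f_I(z)\le f_I(x)\quad\Longrightarrow\quad z=x.\tag{2}$$

Let $(a,T)$ be an ordered basis and let $0\le\lambda\le1$. The map
$$\Phi_\lambda=(\lambda f_a-f_t)_{t\in T}:P_{T+a}\to\mathbb R^n\tag{3}$$
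is injective by (2), because two points with the same image have comparable values of $f_{T+a}$. The set $\operatorname{Int}P_{T+a}$ is open in $\mathbb R^n$ and connected. So $\Phi_\lambda$ either preserves or reverses orientation on it, independently of $\lambda$.

**Definition 3.2.** The *order type* of $f$ is given by $\chi(a,T)=1$ if $\Phi_1$ preserves orientation, and $\chi(a,T)=-1$ otherwise.

Transposing two indices composes $\Phi_1$ with a linear map of determinant $-1$, so $\chi$ is alternating. If $f_i(x)=\frac12\|x-p_i\|^2$ with the $p_i$ in general position, then $\chi$ is the usual orientation of these points, and $\Sigma$ is the boundary complex of their convex hull.

### 3.2 Inclusion Properties

For nonzero $w\ge0$, consider the Tchebyshev scalarization $\varphi_w(x)=\max_i w_ie^{f_i(x)}$. Our first step follows the pattern of the topological Helly theorem.

**Proposition 3.3.** *Let $S\subseteq M$ be nonempty. Then $P_S$ is the union of the $P_I$ over small $I\subseteq S$. For $w\in\Delta_S$, the function $\varphi_w$ has a unique minimizer $\psi(w)$ on $X$, and $\psi:\Delta_S\to P_S$ is a continuous surjection.*

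*Proof.* We use induction on $|S|$. The union $Y$ in the statement is compact, and $Y\subseteq P_S$ by (2).

Call $v\in\mathbb R^S$ *admissible* if, for every small $I\subseteq S$ and $p\in P_I$, some $i\in I$ has $f_i(p)<v_i$. We claim that for admissible $v$, some $z\in Y$ has $f_i(z)<v_i$ for all $i\in S$.

This is clear for $|S|=1$. Suppose it fails for $|S|\ge2$. Normalizing the vector $(\max\{v_i-f_i(z),0\})_{i\in S}$ then gives a map $g:Y\to\partial\Delta_S$. By induction, $\psi$ is defined and continuous on $\partial\Delta_S$.

The self-map $g\psi$ of $\partial\Delta_S$ extends to a map $G:\Delta_S\to\partial\Delta_S$. For small $S$, this holds because $Y=P_S$ is a ball. Otherwise $|S|-2\ge n$, and $g$ extends to an open neighborhood of $Y$ in $\mathbb R^n$. That neighborhood has $H_{|S|-2}=0$, so $g\psi$ has degree zero and extends.

By admissibility, the sets $\{G_i>0\}$ satisfy the hypothesis of (T1). A common point contradicts $G(\Delta_S)\subseteq\partial\Delta_S$. This proves the claim.

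By (2), $f_S(x)$ is admissible for $x\notin Y$. Hence $P_S=Y$, and $\varphi_w$ attains its minimum on $Y$. Again by (2), the coordinatewise maximum of $f_S(x)$ and $f_S(x')$ is admissible for $x\ne x'$. Hence the minimizer is unique, and it is continuous in $w$ by compactness. Finally, $x\in Y$ is the minimizer for $w_i\propto e^{-f_i(x)}$. ∎

It follows that every $P_I$ is compact, that $P_I\subseteq P_J$ for $I\subseteq J$, and that (2) holds for all nonempty $I$.

**Lemma 3.4.** *Put $Z(u)=\{i\in S:u_i=0\}$. The space*
$$E_S=\{(x,u)\in P_S\times[0,\infty)^S: x\in P_{Z(u)}\}$$
*is homeomorphic to $\operatorname{Int}\Delta_S$ by the map $w_i\propto e^{-f_i(x)-u_i}$, and $\psi(w)=x$ under this correspondence.*

*Proof.* Given $w$ and $x$, let $A$ be the set of indices attaining the maximum in $\varphi_w(x)$. We show that $\psi(w)=x$ if and only if $x\in P_A$. The "if" part follows from (2).

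Conversely, let $\psi(w)=x$. Obtain $w^t$ by multiplying the coordinates outside $A$ by $t\in[0,1]$. All the functions $\varphi_{w^t}$ coincide on one neighborhood of $x$. By continuity of $\psi$ and uniqueness of minimizers, the set $\{t:\psi(w^t)=x\}$ is therefore open. It is also closed and contains $1$. So $x=\psi(w^0)\in P_A$.

The stated map thus has the continuous inverse $x=\psi(w)$, $u_i=\log(\varphi_w(x)/w_i)-f_i(x)$. ∎

A *support* of $x$ is a minimal set $F$ with $x\in P_F$. Supports are small by Proposition 3.3. Part (a) below recovers the gluing theorem of [11], and the first step of its proof is the projection argument used there.

**Proposition 3.5.**

*(a) If $S$ is small, each $x\in P_S$ has exactly one support contained in $S$. This support equals $S$ if and only if $x\in\operatorname{Int}P_S$.*

*(b) If $x$ has a support $F$ and at least one other support, then it has a support $J$ with $|F\cup J|=n+2$.*

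*(c) If $F,J$ are supports of $x$ and $S=F\cup J$ has $n+2$ elements, then $\bigcup_{a\in S\setminus F}P_{S-a}$ is a neighborhood of $x$ in $\mathbb R^n$.*

*Proof.* Let $S$ be small with $|S|\ge2$, and let $a\in S$. By (2), $f_{S-a}$ is injective on $P_S$, so it is open on $\operatorname{Int}P_S$. Every interior point can thus be improved in all objectives of $S-a$, and does not lie in $P_{S-a}$.

Conversely, let $S$ be a support of $x$. Then a small neighborhood $O$ of $x$ in $P_S$ has $O\times\{0\}$ open in $E_S\approx\mathbb R^{|S|-1}$, so $x$ is an interior point. This proves the second sentence of (a).

Now let $F$ be a support of $x$, and let $S$ be minimal among the sets containing $F$ and a second support of $x$. Every such second support $J\subseteq S$ contains $S\setminus F$.

Let $O$ be an open neighborhood of $x$ in $P_S$ that misses each $P_I$ not containing $x$. Let $A$ be any closed subset of $O$ containing $O\cap\bigcup_{a\in S\setminus F}P_{S-a}$. We claim that
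$$\check H_c^{|S|-2}(A)\ne0.\tag{4}$$

Put $W=\{(y,u)\in E_S:y\in O\}$. For $(y,u)\in W$, the set $Z(u)$ contains a support of $x$, so $u_F=0$ or $u_{S\setminus F}=0$. Therefore $W\setminus(A\times\{0\})$ is the disjoint union of the open sets
$$\{u_{S\setminus F}\ne0\}\quad\text{and}\quad\{u_F\ne0\}\cup\{y\notin A\}.$$
Choose $a\in S\setminus F$ and $b\in F\setminus J$. The points $(x,e_a)$ and $(x,e_b)$ lie in different parts, but are joined in $W$ through $(x,0)$. So $H_1(W,W\setminus(A\times\{0\}))\ne0$, and Lemma 3.4 and (T2) give (4).

If $S$ were small, then $x\in\partial P_S$, and we could take $A=O$ homeomorphic to a half-space. This contradicts (4) and completes (a).

Hence $|S|\ge n+2$. Take a small open ball $D\subseteq\mathbb R^n$ around $x$, and put $O=D\cap P_S$ and $A=D\cap\bigcup_{a\in S\setminus F}P_{S-a}$. By (4) and (T2),
$$H_{n+2-|S|}(D,D\setminus A)\ne0.$$
This forces $|S|=n+2$ and $A=D$, which proves (b). It also proves (c), since the set $S$ there is minimal by (a). ∎

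### 3.3 Orientation Properties

Call $y\in\mathbb R^n$ *generic* if it lies in no $P_T$ with $|T|\le n$. Each such $P_T$ lies in the boundary of an $n$-ball in $\mathbb R^n$, so the generic points form a dense open set. For a simplicial $n$-chain $z=\sum z_B[B]$ on $\Delta_M$ and generic $y$, put
$$N_z(y)=\sum_{B:\,y\in P_B}z_B\,\chi(B).$$

**Lemma 3.6.** *The number $N_z(y)$ is the winding number of $\psi(\partial z)$ around $y$. If all simplices of $z$ contain $F$ and no simplex of $\partial z$ does, then $N_z$ is constant near each point of $\operatorname{Int}P_F$.*

*Proof.* By Lemma 3.4, a generic $y\in P_B$ has a single preimage in $\Delta_B$. Near it, $\psi|_{\Delta_B}$ has the inverse $w_i\propto e^{-f_i}$. For $B=(a,T)$, this inverse is $\Phi_1$ in the positively oriented coordinates $\log(w_t/w_a)$. So the local degree is $\chi(B)$, and the first assertion follows by linearity.

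For the second, let $x\in\operatorname{Int}P_F$. Each simplex $T$ of $\partial z$ lies in a basis containing $F$, but does not contain $F$. By Proposition 3.5(a), $x\notin P_T$. Thus $\psi(\partial z)$ avoids $x$. ∎

**Lemma 3.7.** *Let $|S|=n+2$. If a generic point lies in $P_{S-a}\cap P_{S-b}$ with $a\ne b$, then $C_S(a)=-C_S(b)$. In particular, a generic point lies in at most two of the sets $P_{S-s}$.*

*Proof.* Put $T=S-a-b$. Taking $\lambda=0$ in (3) shows that both $\chi(a,T)$ and $\chi(b,T)$ equal the local degree of $-f_T$ at the point. Their equality means $C_S(a)=-C_S(b)$. ∎

**Theorem 3.8.** *The order type of a maximally simple problem is an acyclic uniform oriented matroid of rank $n+1$.*

*Proof.* For $|S|=n+2$, the chain $z=\partial[S]$ has no boundary, so $N_z=0$. If $C_S$ were constant, $N_z$ would be nonzero at the generic points of $P_S$. Hence no circuit is constant.

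For $n=1$, Lemma 3.6 shows that $\chi$ records the order of the individual minimizers on the line, which excludes (1). Let $n\ge2$ and suppose that (1) holds.

Take $x\in\operatorname{Int}P_R$, and apply Lemma 3.6 to $[R,a,b]+[R,b,c]+[R,c,a]$. The three terms have the same sign, and $P_{R+a+b}$ has generic points arbitrarily near $x$. The constant is therefore nonzero. So $x$ has an open neighborhood $D$ whose generic points all lie in
$$P_{R+a+b}\cup P_{R+b+c}\cup P_{R+c+a}.\tag{5}$$

Since $x\in P_{R+d}$, we can choose $x'\in D\cap\operatorname{Int}P_{R+d}$. By Lemma 3.6 for $[R,d,a]-[R,d,b]$, the indicator functions of $P_{R+d+a}$ and $P_{R+d+b}$ differ by a constant at the generic points near $x'$. The first takes both values $0$ and $1$ there, because $x'\in\partial P_{R+d+a}$. So the constant is zero. The same holds with $c$ in place of $b$.

Some generic $y\in D$ therefore lies in all of $P_{R+d+a}$, $P_{R+d+b}$ and $P_{R+d+c}$. By (5) and symmetry, we may assume that $y\in P_{R+a+b}$ too. This contradicts Lemma 3.7 for $S=R+a+b+d$. ∎

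### 3.4 Gluing Properties

The faces of $\chi$ can be recognized from the solutions.

**Lemma 3.9.** *Let $F$ be a support of $x$.*

*(a) If $F$ is a face, then it is the only support of $x$.*

*(b) If $F$ is not a face, then $P_M$ is a neighborhood of $x$ in $\mathbb R^n$.*

*Proof.* For an $(n+2)$-set $S\supset F$, let $z$ consist of the terms of $\partial[S]$ that contain $F$. Then $-\partial z$ is the boundary of the remaining terms, so none of its simplices contains $F$. By Lemma 3.6,
$$\sum_{a\in S\setminus F:\ y\in P_{S-a}}C_S(a)\quad\text{is constant for generic $y$ near $x$.}\tag{6}$$
Every $a\in S\setminus F$ occurs in this sum for some $y$ arbitrarily near $x$, because $x\in P_{S-a}$.

(a) Suppose $x$ has another support. Choose $J$ by Proposition 3.5(b), and put $S=F\cup J$. Apply Proposition 3.5(c) to both $F$ and $J$. Each generic $y$ near $x$ then lies in some $P_{S-a}$ with $a\notin F$ and in some $P_{S-b}$ with $b\notin J$. Since $b\in F$, Lemma 3.7 shows that the sum in (6) has exactly one term. So $C_S$ is constant on $S\setminus F$, and $F$ is not a face by (O1).

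(b) If $F$ is a basis, use invariance of domain. Otherwise choose $S$ by (O1). The constant in (6) is then nonzero. So the closed set $P_S$ contains all generic points near $x$, and hence all points near $x$. ∎

We can now prove the main theorem.

**Theorem 3.10.** *Let $f$ be maximally simple, and let $\Sigma$ be the boundary complex of its order type. Then the Pareto set $P_M$ and the Pareto front $f(P_M)$ are closed $n$-balls, and*
$$\partial P_M=\bigsqcup_{F\in\Sigma}\operatorname{Int}P_F,\qquad \partial f(P_M)=\bigsqcup_{F\in\Sigma}\operatorname{Int}f(P_F).$$
*For every triangulation $\mathcal T$, there is a homeomorphism $|\mathcal T|\to P_M$ that maps each simplex $\Delta_F$ of $|\mathcal T|$ onto $P_F$.*

*Proof.* We begin with a general construction. Let $K$ be a simplicial complex of small sets such that the sets $\operatorname{Int}P_F$, $F\in K$, are pairwise disjoint. By Proposition 3.5(a), $\partial P_F=\bigsqcup_{G\subsetneq F}\operatorname{Int}P_G$. A homeomorphism between the boundaries of two balls extends by coning. Induction on skeleta therefore gives an embedding $h:|K|\to\mathbb R^n$ with $h(\Delta_F)=P_F$. Since each $P_F$ is contractible, $h$ is homotopic to $\psi$ through maps sending each $\Delta_F$ into $P_F$.

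By Lemma 3.9(a), this applies to $K=\Sigma$. By (O2), $\Gamma=\bigcup_{F\in\Sigma}P_F$ is thus an embedded $(n-1)$-sphere.

*Counting.* Put $z=\sum_{B\in\mathcal T}\chi(B)[B]$. Then $N_z(y)$ counts the members $B\in\mathcal T$ with $y\in P_B$. By the definition of a triangulation, $\partial z$ is a fundamental cycle of $\Sigma$. An embedded sphere has winding number $0$ around outside points and $\pm1$ around inside points. So each generic point inside $\Gamma$ lies in exactly one $P_B$ with $B\in\mathcal T$, and each generic point outside lies in none.

*Covering.* Let $U$ be an unbounded component of $\mathbb R^n\setminus\Gamma$. By Lemma 3.9(b), $P_M\cap U$ is open. It is also bounded and closed in $U$, so it is empty. The closed set $\bigcup_{B\in\mathcal T}P_B$ contains $\Gamma$ and all generic points inside it. Hence this union equals $P_M$.

*Disjointness.* Let $F$ be a nonempty subset of a member of $\mathcal T$, and let $x\in\operatorname{Int}P_F\cap P_B$ with $B\in\mathcal T$. We claim that $F\subseteq B$. If $F$ is a face, this follows from Lemma 3.9(a).

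Otherwise, let $z_F$ consist of the terms of $z$ containing $F$. No facet contains $F$, so no simplex of $\partial z_F$ does. By Lemma 3.6, $N_{z_F}$ is a positive constant near $x$. If $F\not\subseteq B$, the generic points of $P_B$ near $x$ would be covered twice. This proves the claim.

By the claim and Proposition 3.5(a), the sets $\operatorname{Int}P_F$ are pairwise disjoint as $F$ ranges over the complex generated by $\mathcal T$. The general construction now gives the homeomorphism $|\mathcal T|\to P_M$.

Taking $\mathcal T=\mathcal T_j$ shows that $P_M$ is a ball with boundary $\Gamma$. Finally, $f$ embeds the compact set $P_M$ by (2), which gives the statements about the front. ∎

### 3.5 Relation to Scalarization

The theorem identifies which objectives and weights are needed to cover the Pareto set.

**Corollary 3.11.** *We have $P_S=P_M$ if and only if $S$ contains every vertex of $\Sigma$. For fixed $n$, there are $O(m^{\lfloor n/2\rfloor})$ faces of $\Delta_M$, each of dimension $n$, whose weights yield every Pareto solution. Each generic Pareto solution comes from exactly one of these weights.*

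*Proof.* The triangulation $\mathcal T_j$ uses only vertices of $\Sigma$. Conversely, if $j$ is a vertex, the minimizer of $f_j$ has $\{j\}$ as its only support. This proves the first assertion.

For the rest, use the weights in $|\mathcal T_j|$. The upper bound theorem [19] gives $O(m^{\lfloor n/2\rfloor})$ facets of $\Sigma$, and uniqueness follows from Theorem 3.10 and Lemma 3.4. ∎

## 4 Order Types of Strongly Convex Problems

We turn to the question of which structures occur. Call a maximally simple problem *regular* if $P_M$ lies in the interior of $X$, $f$ is $C^1$ there, and the gradients $\nabla f_i(x)$, $i\in B$, are affinely independent for every basis $B$ and $x\in P_B$. This is the rank condition of [12], imposed on each basis. Differentiating $\Phi_1$ gives
$$\chi(B)=\text{the orientation of the points }(-\nabla f_i(x))_{i\in B}\qquad(x\in P_B).\tag{7}$$
For a nonregular $C^1$ problem, (7) still holds at those $x\in\operatorname{Int}P_B$ where the gradients are affinely independent.

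We use the weighted-sum criterion that underlies [12].

**Lemma 4.1.** *Let the $f_i$ be $C^1$ and strongly convex on a closed convex set $X$. Suppose that the minimizer $x(w)$ of $\sum w_if_i$ lies in the interior of $X$ for all $w\in\Delta_B$. If for each $x$ at most one $w\in\Delta_B$ solves $\sum w_i\nabla f_i(x)=0$, then $f_B$ is simple.*

*Proof.* By strong convexity, $w\mapsto x(w)$ maps $\Delta_I$ continuously onto $P_I$ for each nonempty $I\subseteq B$. It is injective by hypothesis. Uniqueness of the minimizers makes $f_I$ injective on $P_I$. ∎

The next lemma lets us prescribe vector fields that are not gradients. Write $x=(x',y)\in\mathbb R^{n-1}\times\mathbb R$, where $n\ge2$.

**Lemma 4.2.** *Let $v_i(x)=(x'-p_i',\,h_i(x))$, where $p'_i\in\mathbb R^{n-1}$, $h_i$ is continuous, and each $h_i(x',\cdot)$ is an increasing bijection of $\mathbb R$. Suppose that, for each basis $B$, the points $-v_i(x)$, $i\in B$, are affinely independent whenever their convex hull contains $0$.*

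*Then their orientation is the same for all such $x$. These orientations form the order type of a regular problem whose objectives are polynomials, strongly convex on a compact convex set $X$.*

*Proof.* For $w\in\Delta_B$, the field $\sum w_iv_i$ has a unique zero, which is continuous in $w$. This gives the first assertion.

Let $X$ be the product of a ball in $\mathbb R^{n-1}$ and an interval, both so large that every $v_i$ points strictly outward on $\partial X$. Approximate $h_i$ uniformly on $X$ by $\partial_yg_i$, where $g_i$ is a polynomial with $\partial_y^2g_i>0$ on $X$. To do so, mollify $h_i$, add a small positive multiple of $y$, approximate in $C^1$, and integrate. Put
$$f_i=\tfrac12\|x'-p_i'\|^2+\varepsilon g_i.$$
For small $\varepsilon>0$ the Hessian is positive definite. Indeed, its upper block is $I+O(\varepsilon)$, with Schur complement $\varepsilon\partial_y^2g_i+O(\varepsilon^2)$.

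After its last coordinate is divided by $\varepsilon$, the gradient $\nabla f_i$ is uniformly close to $v_i$. So the weighted-sum minimizers are interior points. By compactness of $X\times\Delta_B$, the hypothesis and the orientations persist. Now apply Lemma 4.1 and (7). ∎

### 4.1 Two Variables

**Theorem 4.3.** *The order types of maximally simple two-variable problems are exactly the acyclic uniform oriented matroids of rank 3. Each is attained by a regular, strongly convex polynomial problem.*

*Proof.* One direction is Theorem 3.8. Conversely, after relabeling, every such $\chi$ comes from a simple allowable sequence [7, 9]. That is, there are numbers $s_{ij}=s_{ji}$ such that, for $i<j<k$,
$$s_{ij}<s_{ik}<s_{jk}\ \text{ if }\chi(i,j,k)=1,\qquad s_{ij}>s_{ik}>s_{jk}\ \text{ if }\chi(i,j,k)=-1.\tag{8}$$

Hence, for $a<b<c<d$, no three consecutive terms of $\chi(a,b,c),\chi(a,b,d),\chi(a,c,d),\chi(b,c,d)$ alternate. Under this condition, Balko, Fulek and Kynčl [3, Theorem 3.1 and its proof] construct a drawing of $K_m$ with the following properties:

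- the vertices are $(i,0)$, and the edge $ij$ is the graph of a continuous function $\gamma_{ij}$;
- adjacent edges meet only at their common vertex;
- for $i<j<k$, vertex $j$ lies below edge $ik$ if and only if $\chi(i,j,k)=1$.

Use coordinates $(x,y)$, put $p_i'=i$, and prescribe $h_i(x,\gamma_{ij}(x))=(x-i)s_{ij}$ for all $j\ne i$. By (8), these values increase strictly along each vertical line.

We extend them as follows. Near each abscissa, interpolate linearly in $y$ between the edges at $i$, prolonged horizontally at their far ends, and use slope $1$ above and below them. Where there is no such edge, use $h_i=y$. A partition of unity in $x$ then gives a function $h_i$ as in Lemma 4.2.

On edge $ij$ we have $v_i=(x-i)(1,s_{ij})$ and $v_j=(x-j)(1,s_{ij})$. Each convex combination of these two fields has only one zero. So $0\in\operatorname{conv}\{v_i,v_j\}$ holds exactly on this edge.

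Suppose that $v_i,v_j,v_k$ are affinely dependent at some point, with $0$ in their convex hull. They then lie on a line through $0$, so at least two of the three pairs have $0$ in their hull. The point thus lies on two adjacent edges and is their common vertex. There one vector is zero and the other two are nonzero with different slopes, a contradiction.

Finally, let $i<j<k$. At vertex $j$, the points $-v_i,-v_j,-v_k$ have orientation $\operatorname{sign}(s_{jk}-s_{ij})=\chi(i,j,k)$. Apply Lemma 4.2. ∎

There are $2^{\Theta(m^2)}$ such oriented matroids [15], and only $2^{O(m\log m)}$ of them come from point configurations [10].

### 4.2 Four Variables

Let $p_i=(p_i',\eta_i)\in\mathbb R^{n-1}\times\mathbb R$ for $i\in M$, where $m\ge n+2$. Call a basis *flat* if its points lie on a nonvertical hyperplane. Consider two conditions.

**(F1)** For each flat $B$, any $n$ of the points $p_i'$, $i\in B$, are affinely independent. All $p_i$ with $i\notin B$ lie strictly above the hyperplane of $B$.

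**(F2)** Among the flat bases containing any given index, each has an element that belongs to none of the others.

Under (F1), flat bases span nonsimplicial facets of the convex hull. Resolving such facets independently is a known way to obtain many spheres [17]. We show that objective functions can carry out all the resolutions.

**Lemma 4.4.** *If (F1) and (F2) hold and there are $N$ flat bases, then regular, strongly convex polynomial problems have at least $2^N$ distinct boundary complexes on $M$.*

*Proof.* Write $D_B(p',\eta)=\det(1,p_i',\eta_i)_{i\in B}$. This is linear in $\eta$. Choose a sign $e_B$ for each flat $B$.

Fix $x'\in\mathbb R^{n-1}$. The flat bases with $x'\in\operatorname{conv}p_B'$ span lower facets with a common point, so they share an index. By (F1) and (F2), some $\zeta\in\mathbb R^M$ has $e_BD_B(p',\zeta)>0$ for all of them. A partition of unity gives a bounded continuous function $\zeta(x')$ such that
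$$e_BD_B(p',\zeta(x'))>0\quad\text{for all flat $B$ and }x'\in\operatorname{conv}p_B'.$$

Next let $B$ be a basis that is not flat, and let $r$ be the rank of the matrix $(1,p_i')_{i\in B}$. After an affine change of coordinates in $\mathbb R^{n-1}$, exactly $n-r$ of its columns vanish. Hence, for $q\in(\mathbb R^{n-1})^M$,
$$D_B(p'+\tau q,\tilde\eta)=\tau^{n-r}\big(L_B(q,\tilde\eta)+O(\tau)\big).$$
Here $L_B$ is the determinant with those columns replaced by the corresponding columns of $q$. Since $B$ is not flat, $\eta_B$ is independent of the $r$ nonzero columns. So $L_B(\cdot,\eta)$ is a nonzero polynomial.

Choose $q$ outside the zero sets of these polynomials, then $\delta>0$ small, and then $\tau>0$ small. Whenever $x'\in\operatorname{conv}(p'+\tau q)_B$, the determinant $D_B(p'+\tau q,\eta+\delta\zeta(x'))$ is nonzero. It has sign $e_B$ for flat $B$, and keeps its original sign when the points $p_B$ are affinely independent. Apply Lemma 4.2 to the points $p_i'+\tau q_i$ and the functions $h_i=y-\eta_i-\delta\zeta_i(x')$.

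It remains to distinguish the resulting complexes. Let $B=T+b$ be flat. By (F1), the signs $\chi(T,a)$ for $a\notin B$ are all equal and do not depend on our choices. So $T$ is a facet for exactly one value of $e_B$. Thus $\Sigma$ determines every $e_B$. ∎

The following configuration is a sparse, generic variant of the construction on two skew lines of Nevo, Santos and Wilson [17, §4.2].

**Theorem 4.5.** *For $n=4$, regular, strongly convex polynomial problems have $2^{\Omega(m^{4/3})}$ distinct boundary complexes.*

*Proof.* We use points of three kinds:
$$\alpha(s)=(0,s,0,s^2),\qquad\beta(t)=(1,0,t,t^2),\qquad\omega(a,b)=\tfrac12(1,a,b,a^2+b^2-1).$$
Nonvertical hyperplanes correspond to pairs $(u,v)$ of monic quadratics. The three kinds of points have heights $u(s)$, $v(t)$ and $\frac12(u(a)+v(b)-1)$ above such a hyperplane.

Take a bipartite graph with $\ell+\ell$ vertices, $\Theta(\ell^{3/2})$ edges and no 4-cycle, such as the incidence graph of a projective plane. Identify its vertices with real numbers more than $3$ apart. Choose distinct $\theta_1,\dots,\theta_k\in(0,1)$, where $k=\lceil\sqrt\ell\rceil$. The configuration consists of:

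- the pair $\alpha(a+\sigma_{ai})$, $\alpha(a+\theta_i/\sigma_{ai})$ for each left vertex $a$ and each $i$;
- the pair $\beta(b+\sigma_{bi})$, $\beta(b+(1-\theta_i)/\sigma_{bi})$ for each right vertex $b$ and each $i$;
- the point $\omega(a,b)$ for each edge $ab$.

Take $\sigma_{ai}$ close to $\sqrt{\theta_i}$ and $\sigma_{bi}$ close to $\sqrt{1-\theta_i}$. Then all offsets from the vertices lie in $(0,1)$, and the members of each pair are consecutive on their parabola. Choose the vertices, the $\theta_i$ and the $\sigma$'s algebraically independent over $\mathbb Q$.

The hyperplane through the pairs $(a,i)$ and $(b,i)$ has $u(a)=\theta_i$ and $v(b)=1-\theta_i$, so it contains $\omega(a,b)$. All other points lie above it, since the pairs are consecutive and $u,v$ exceed $1$ at the other left and right vertices, respectively. For each edge $ab$ and each $i$, we obtain a flat basis. Any four of its projected points are independent, because $a$ and $b$ differ from the parameters of the pairs.

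We show that there are no other flat bases. A flat basis has at most two points on each parabola. If it contains a left pair and a right pair with the same $i$, it is one of those just found. Otherwise, the distinct parameters $s,t,a,b$ of its five points are algebraically independent.

The five points impose five consistent affine equations on the four coefficients of $(u,v)$. Take a minimal dependent subset of these equations. Its $\omega$-points correspond to the edges of a forest, since the graph has no cycle of length at most five. So one equation in the subset has a parameter that occurs in none of the others.

That equation is a linear combination of the others. By algebraic independence, it remains so for every value of this parameter. Then $u$ or $v$ is constant, which is absurd.

Thus (F1) holds. Flat bases through one $\omega$-point have disjoint pairs, and flat bases through one point of a parabola have distinct $\omega$-points. This gives (F2).

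There are $\Theta(\ell^{3/2})$ points and $\Theta(\ell^2)$ flat bases. Adding points $\alpha(s)$ with large, algebraically independent $s$ reaches every large $m$. Apply Lemma 4.4. ∎

### 4.3 Five or More Variables

**Theorem 4.6.** *For fixed $n\ge5$, maximally simple problems with strongly convex $C^\infty$ objectives on $\mathbb R^n$ have $2^{\Omega(m^{\lfloor(n-1)/2\rfloor})}$ distinct boundary complexes.*

*Proof.* Put $k=\lfloor(n+1)/2\rfloor$. Take the parameters $j\pm\delta_j$ for $1\le j\le\ell$, where $0<\delta_j<1/2$. If $n$ is even, add a parameter $t_0<0$. If the parity of $m$ requires it, add one parameter greater than $\ell+1$. Choose these so that $1$, the $\delta_j$ and the added parameters are linearly independent over $\mathbb Q$.

Put $\sigma=2\lfloor k\ell/2\rfloor$, plus $t_0$ if $n$ is even. Let the $p_i$ be the images of the parameters on the curve
$$t\mapsto(t,\dots,t^{n-1},\,t^{n+1}-\sigma t^n).$$
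A basis is affinely dependent exactly when its parameters sum to $\sigma$, and it is then flat. Such a basis consists of $k$ pairs whose centers sum to $\lfloor k\ell/2\rfloor$, together with $t_0$ if $n$ is even. There are $\Theta(m^{k-1})$ of them.

The height of the curve above the hyperplane of a flat basis $B$ is $\prod_{i\in B}(t-t_i)$. This is positive at all the other parameters, so (F1) holds. Condition (F2) may fail, so we perturb the objectives in a different way.

For flat $B$, put $Q_B=\operatorname{conv}p_B$, and let $Z_B$ be the union of $\partial Q_B$ and all other flat facets $Q_{B'}$. The bounded open sets
$$U_B=\{x:\operatorname{dist}(x,Q_B)<\min(1,\operatorname{dist}(x,Z_B))\}$$
are pairwise disjoint. Each $U_B$ contains $Q_B\setminus\partial Q_B$ and misses $Z_B$.

Choose a smooth $\rho_B\ge0$ that is positive exactly on $U_B$. Let $\lambda_B$ be the signed distance from the hyperplane of $B$, with unit normal $\nu$, and put $g_B=\lambda_B\rho_B$. Then $\nabla g_B$ is Lipschitz and vanishes outside $U_B$. Choose an element $b(B)\in B$ and a sign $e_B$, and define
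$$f_i(x)=\tfrac12\|x-p_i\|^2+\varepsilon\sum_{B:\,b(B)=i}e_Bg_B(x),\qquad p_i(x)=x-\nabla f_i(x).$$
For small $\varepsilon$, the $f_i$ are strongly convex. For each basis that is not flat, the points $p_i(x)$ stay affinely independent with their original orientation.

Now let $B$ be flat and let $x\in P_B$, so that $x=\sum w_ip_i(x)$ for some $w\in\Delta_B$. We show that $w$ is unique. There are three cases.

*Case 1: $x\in U_{B'}$ with $B'\ne B$.* Since $\nabla g_{B'}$ vanishes on $Q_B$,
$$\operatorname{dist}(x,Q_B)\le\varepsilon\|\nabla g_{B'}(x)\|\le O(\varepsilon)\operatorname{dist}(x,Q_B).$$
So $x\in Q_B$, which is impossible.

*Case 2: $x\in U_B$.* Put $b=b(B)$. We have $\lambda_B(x)=-\varepsilon e_Bw_b\,\partial_\nu g_B(x)$ and $\partial_\nu g_B=\rho_B+\lambda_B\partial_\nu\rho_B$. Therefore
$$\big(1+\varepsilon e_Bw_b\,\partial_\nu\rho_B(x)\big)\,\partial_\nu g_B(x)=\rho_B(x)>0.$$
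So $p_b(x)$ lies off the hyperplane, on the side chosen by $e_B$, while the other $n$ points are unchanged. The points are affinely independent, and $w$ is unique.

*Case 3: $x$ lies in no $U_{B'}$.* Then $x=\sum w_ip_i\in\partial Q_B$. Every proper face of $Q_B$ is a simplex by (F1), so $w$ is unique.

By Lemma 4.1, $f$ is maximally simple. The open set $\operatorname{Int}P_B$ is not contained in $\partial Q_B$, so it meets $U_B$. By (7), changing $e_B$ reverses $\chi(B)$. As in the last paragraph of the proof of Lemma 4.4, $\Sigma$ determines all the signs $e_B$. ∎

### 4.4 Comparison with Polytopes

**Corollary 4.7.**

*(a) The boundary complex of every maximally simple $n$-variable problem is that of a convex polytope if and only if $n\le3$.*

*(b) For fixed $n$, regular problems have at most $2^{O(m^2\log m)}$ order types. Hence, for $n\ge7$, some maximally simple, strongly convex $C^\infty$ problems have boundary complexes that no regular problem has.*

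*Proof.* (a) For $n\le3$, use (O2) and Steinitz's theorem. For fixed $n\ge4$, there are only $2^{O(m\log m)}$ simplicial $n$-polytopes with vertices labeled in $M$ [10]. Theorems 4.5 and 4.6 give more complexes than this.

(b) In (7), take $x$ to be the minimizer of $f_j$. Then $\chi(j,T)=\operatorname{sign}\det(-\nabla f_t(x))_{t\in T}$. For each $j$, these are the signs of a configuration of $m-1$ vectors in $\mathbb R^n$, for which there are $2^{O(m\log m)}$ possibilities [10]. Multiply over $j$ and compare with Theorem 4.6. ∎

For odd $n$, the exponent in Theorem 4.6 is optimal up to a factor $\log m$, since there are only $2^{O(m^{\lfloor n/2\rfloor}\log m)}$ simplicial $(n-1)$-spheres on $m$ vertices [14].

## 5 Conclusions

Simplicity of the $(n+1)$-objective subproblems determines the topology of a problem with any number of objectives. One sign for each such subproblem gives an oriented matroid. It specifies the boundary of the Pareto set, the indispensable objectives, and decompositions into simple subproblems. The structures that arise go beyond those of point configurations from two variables on, and beyond those of convex polytopes from four variables on.

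We have not determined which oriented matroids occur for $n\ge3$. The proof of Corollary 4.7 shows that, for a regular problem, every single-element contraction is realizable by vectors. Whether nonregular problems obey any restriction beyond Theorem 3.8 remains open.
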